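\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of the Asymptotic Normality of Minimum Generalized
$S$-Divergence Estimators under Discrete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized $S$-divergences of Ghosh and Basu arise from model adequacy
tests and yield robust estimators. We give a short proof that these estimators
are consistent and asymptotically normal under discrete, possibly misspecified,
models. It rests on one exact identity for the estimating function, and needs
neither Hellinger residuals nor any derivative of the sample estimating
function. We also show that one assumption of the theorem is too weak if taken
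literally. Our proof covers the reading of it used in earlier arguments, and
also the literal reading when the estimating function is finite and either grows
at most linearly in the residual or is applied to light-tailed data.
\end{abstract}

\section{Introduction and Preliminaries}

A discrete model can be fitted by minimizing a divergence between the observed
relative frequencies and the model probabilities. Well chosen divergences give
estimators that resist outliers at little cost in efficiency; examples are the
disparities of \citet{L94} and the $S$-divergences of \citet{G17}. Starting from
the model adequacy tests (MATs) of \citet{LL09}, \citet{GB18} constructed the
larger family of generalized $S$-divergences (GSDs). Their main inferential
result, Theorem 5.5 of the arXiv version, concerns the minimum GSD estimator
(MGSDE). It states that the estimating equation has a consistent sequence of
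roots, and that this sequence is asymptotically normal. This is the theorem we
prove.

The difficulty lies in the infinite support: every sample leaves most cells
empty, so the relative frequencies never have uniformly small relative error.
The standard treatment is due to \citet{L94}; see also \citet{BSP11}. It bounds
the linearization error by squared Hellinger residuals and controls their
moments. It then proves convergence of the sample Hessian and bounds the third
derivatives of the sample divergence. \citet{G15} follows this plan for the
$S$-divergences, using four lemmas, an inequality quoted from Lindsay, and a
term by term analysis of a cubic expansion. \citet{R26} take the same route for
the generalized alpha-beta divergences. For disparities, \citet{KB17} treat the
minimizer itself in place of a root. The proof for the GSD family is in an
online supplement that we have not seen, so our comparison is with \citet{G15},
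whose assumptions are parallel.

Most of this work can be avoided by using the slope of a chord in place of the
slope of a tangent, since there is then no second order remainder to estimate.
Section \ref{S:GSD} recalls the GSD family. Section \ref{S:main} contains the
theorem and its proof, Section \ref{S:A7} examines the assumption mentioned in
the abstract, and Section \ref{S:end} concludes. The contributions are as
follows.
\begin{itemize}
\item Existence of a root, its rate and its limit law are all deduced from one
inequality, (\ref{E:key}) below. The only probabilistic estimate behind it is
the variance of a binomial proportion.
\item The sample Hessian and the sample third derivatives never appear.
\item We show by example that the theorem is false under the weakest reading of
its assumptions, and give simple conditions under which that reading suffices.
\end{itemize}

The ingredients are classical. Expanding only the population estimating function
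is the device of \citet{H67} and \citet{P85}. Separating finitely many cells
from a tail controlled by square roots of the cell probabilities is the usual
argument for empirical processes on a countable set \citep{DD81}. The binomial
bound, and the localization of a minimum inside a small sphere, also occur in
the proofs of Lindsay and Ghosh.

\section{The GSD Family from a Model Adequacy Test}\label{S:GSD}

Fix $\alpha,\tau\in[0,1]$ and $\gamma\in\mathbb R$, and put $\bar\tau=1-\tau$,
$A=1+\gamma$ and $B=\alpha-\gamma$. For $y,z>0$, let
$m_\tau(y,z)=(\tau y^A+\bar\tau z^A)^{1/A}$ and
\[
s(y,z)=\frac{z^{1+\alpha}}{A}-\frac{1+\alpha}{AB}y^Az^B+\frac{y^{1+\alpha}}{B},
\qquad
q(y,z)=\frac{\tau y^{1+\alpha}+\bar\tau z^{1+\alpha}-m_\tau(y,z)^{1+\alpha}}
{\tau\bar\tau B}.
\]
Limits are taken where a denominator vanishes, and at $y=0$. The $S$-divergence
is $S(g,f)=\int s(g,f)\,d\mu$ and the GSD is $Q(g,f)=\int q(g,f)\,d\mu$.
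Differentiation gives
\begin{equation}\label{E:K}
\frac{\partial q}{\partial z}(y,z)=-(1+\alpha)z^\alpha K\Big(\frac yz-1\Big),
\qquad K(\delta)=\frac{m_\tau(1+\delta,1)^B-1}{\tau B}.
\end{equation}
The function $K$ is smooth on $(-1,\infty)$, with $K'>0$, $K(0)=0$ and
$K'(0)=1$. Its limit $K(-1)$ may be $-\infty$, and
$q(0,z)=-K(-1)z^{1+\alpha}$.

The link with the MAT is not needed later, but it takes only a few lines. For
positive functions $g,f,h$ and $m_\tau=m_\tau(g,f)$, comparison of the
integrands gives
\begin{equation}\label{E:Breg}
\tau S(g,h)+\bar\tau S(f,h)=S(m_\tau,h)+\tau\bar\tau Q(g,f).
\end{equation}
This is the known Bregman centroid identity; see \citet{B05} and, for power
means, \citet{BN24}. Now $s(y,y)=0$ and $\partial s/\partial z$ has the sign of
$z-y$, so $S$ is a proper divergence. Hence so is $Q$: take $h=m_\tau$ if
$0<\tau<1$, and note that $Q$ equals $S(g,f)$ at $\tau=0$ and $S(f,g)$ at
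$\tau=1$.

The MAT minimizes $S(g,h)$ subject to $S(f,h)\le c$. If $0<c<S(f,g)<\infty$,
then $S(f,m_\tau)=c$ for some $\tau\in(0,1)$, by dominated convergence and the
intermediate value theorem. For this $\tau$, (\ref{E:Breg}) with $h=g$ shows
that $Q(g,f)$ is finite, and then
$\tau\{S(g,h)-S(g,m_\tau)\}\ge S(m_\tau,h)$ for every feasible $h$. Thus
$m_\tau$ is the unique solution among positive functions. It need not integrate
to one.

\section{Asymptotic Properties of the MGSDE}\label{S:main}

\subsection{The Set-up and the Theorem}

Let $X_1,\dots,X_n$ be independent with probability mass function $g$, and let
$r_n$ be their relative frequencies. The model is
$\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$, with score
$u_\theta=\nabla\log f_\theta$. The best fitting parameter $\theta^g$ attains
the (finite) minimum of $Q(g,f_\theta)$. We write $\delta_n=r_n/f_\theta-1$ and
$\delta_g=g/f_\theta-1$ for the residuals. Sums run over the cells $x$, which we
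usually suppress, $|\cdot|$ is the Euclidean norm of an array, and $C$ denotes a
constant that may change from line to line. The estimating equation is
\begin{equation}\label{E:ee}
\Psi_n(\theta):=\sum K(\delta_n)f_\theta^{1+\alpha}u_\theta=0 .
\end{equation}
With everything evaluated at $\theta=\theta^g$, put
$\zeta=K'(\delta_g)f_\theta^\alpha u_\theta$,
$V_g=\mathrm{Var}_g\,\zeta(X_1)$ and\footnote{The formula for $J_g$ in the arXiv
version of \citet{GB18} has the misprints $g^\gamma$ for $g$ and $1_\alpha$ for
$1+\alpha$. The form given here agrees with their corollary at the model.}
\[
J_g=\sum\Big[K'(\delta_g)\,g f_\theta^\alpha u_\theta u_\theta^T
-K(\delta_g)f_\theta^{1+\alpha}
\{(1+\alpha)u_\theta u_\theta^T+\nabla u_\theta\}\Big].
\]
In this notation, the assumptions of Ghosh and Basu are the following.
\begin{enumerate}
\item[(A1)] The model is identifiable.
\item[(A2)] $g$ and all the $f_\theta$ have the same support
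$\chi\subseteq\{0,1,2,\dots\}$.
\item[(A3)] Each $f_\theta(x)$ is three times differentiable in $\theta$ on an
open set $\omega\subseteq\Theta$ containing $\theta^g$.
\item[(A4)] $J_g$ exists, as an absolutely convergent sum, and is positive
definite.
\item[(A5)] $\sum g^{1/2}f_\theta^\alpha(|u_\theta|+|u_\theta|^2+|\nabla u_\theta|)$
is bounded on $\omega$.
\item[(A6)] $f_\theta^\alpha(|u_\theta|^3+|u_\theta||\nabla u_\theta|
+|\nabla^2u_\theta|)\le M$ on $\omega$, where $M=M(x)$ satisfies
$\sup_{\theta\in\omega}\sum(g+f_\theta)M<\infty$.
\item[(A7)] $K'(\delta_g)$ and $(1+\delta_g)K''(\delta_g)$ are bounded,
uniformly in $x$ and $\theta\in\omega$.
\end{enumerate}

Fix a closed ball $U\subset\omega$ with centre $\theta^g$ and radius at most
one. Taken literally, (A7) concerns only the true residuals $\delta_g$, and
Proposition \ref{P:ex} shows that this is not enough. Earlier proofs use more.
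\citet{L94} assumes the bounds at every residual, and \citet{G15}, in proving
his Theorem 1, applies them at every point between $\delta_g$ and $\delta_n$.
Both readings are contained in the first of the three cases below. The other two
need (A7) only in its literal sense.
\begin{enumerate}
\item[(i)] With probability tending to one, $K'\le C$ between $\delta_g(x)$ and
$\delta_n(x)$, for all $x$ and all $\theta\in U$.
\item[(ii)] $K(-1)$ is finite and $K(\delta)=O(\delta)$ as $\delta\to\infty$.
\item[(iii)] $K(-1)$ is finite and $g$ is \emph{light-tailed}, meaning that the
number of cells with $\epsilon\le g(x)<2\epsilon$ is bounded over $\epsilon>0$.
\end{enumerate}
Case (i) is automatic for finite $\chi$. Case (ii) is an explicit range of
tuning parameters, given in Section \ref{S:A7}. Poisson, geometric and negative
binomial laws are light-tailed, as is any $g$ with $\limsup g(x+1)/g(x)<1$.

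\begin{theorem}\label{T:main}
Assume (A1)--(A7). In each of the cases (i)--(iii), the following hold.
\begin{enumerate}
\item[(a)] Equation (\ref{E:ee}) has a sequence of roots that is consistent for
$\theta^g$.
\item[(b)] Every such sequence $\theta_n$ satisfies
$\sqrt n(\theta_n-\theta^g)\to N_p(0,J_g^{-1}V_gJ_g^{-1})$ in distribution.
\end{enumerate}
\end{theorem}

As usual, a sequence of roots is required to solve (\ref{E:ee}) with probability
tending to one. Since $\chi^n$ is countable, every choice of root is measurable.

\subsection{Proof of the Theorem}\label{S:proof}

Take $\theta^g=0$ and $\theta\in U$. The slope of the chord of $K$ between the
two residuals, and its supremum, are
\[
D_{n,\theta}=\int_0^1K'\big((1-v)\delta_g+v\delta_n\big)\,dv,
\qquad L_n=\sup_{x\in\chi,\ \theta\in U}D_{n,\theta}(x).
\]
The three cases are used only through the bound $L_n=O_p(1)$. This is immediate
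in case (i), and is Lemma \ref{L:slope} in the other two. Put
$w_\theta=f_\theta^\alpha u_\theta$, $\psi_\theta=K(\delta_g)f_\theta w_\theta$
and $\Psi(\theta)=\sum\psi_\theta$. Since
$\delta_n-\delta_g=(r_n-g)/f_\theta$, we have, term by term,
\begin{equation}\label{E:id}
\Psi_n(\theta)=\Psi(\theta)+\sum(r_n-g)D_{n,\theta}\,w_\theta .
\end{equation}

\paragraph{The deterministic term.}
First, $|K(\delta_g)|\le C(2+\delta_g)$ on $\chi\times U$. To see this, fix one
sample with $L_n<\infty$. If it has empty cells, then $K(-1)$ is finite and
$|K(\delta_g)|\le|K(-1)|+L_n(1+\delta_g)$ on those cells. The other cells are
finite in number, and $U$ is compact.

For each $x$, both $w_\theta$ and $\psi_\theta$ have the form
$\phi(\log f_\theta)u_\theta$. The second derivative of such a function has norm
at most
$|\phi''||u_\theta|^3+3|\phi'||u_\theta||\nabla u_\theta|+|\phi||\nabla^2u_\theta|$.
For $w_\theta$ we have $\phi=f_\theta^\alpha$. For $\psi_\theta$, with $K$ and
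its derivatives evaluated at $\delta_g$,
\[
\phi=f_\theta^{1+\alpha}K,\qquad
\phi'=(1+\alpha)\phi-gf_\theta^\alpha K',\qquad
\phi''=(1+\alpha)\phi'-gf_\theta^\alpha\{\alpha K'-(1+\delta_g)K''\}.
\]
By (A7), all three are bounded by $Cf_\theta^\alpha(g+f_\theta)$. Hence (A6)
gives
\begin{equation}\label{E:bd}
|w_\theta|+|\nabla^2w_\theta|\le C(1+M),\qquad
|\psi_\theta|+|\nabla^2\psi_\theta|\le C(g+f_\theta)(1+M).
\end{equation}
The formula for $\phi'$ also shows that $\sum\nabla\psi_0$ is the absolutely
convergent series $-J_g$. Integrate (\ref{E:bd}) along segments and sum over
$x$. This shows that $\sum|\nabla\psi_\theta|$ is bounded on $U$, so that $\Psi$
is continuous, and that $\Psi(\theta)=\Psi(0)-J_g\theta+O(|\theta|^2)$. As
$\sum|\psi_\theta|$ is bounded, (\ref{E:K}) and Fubini's theorem give
$\nabla Q(g,f_\theta)=-(1+\alpha)\Psi(\theta)$. This vanishes at the minimizer
$0$, so
\begin{equation}\label{E:pop}
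\Psi(\theta)=-J_g\theta+O(|\theta|^2).
\end{equation}

\paragraph{The random term.}
Let $H=|w_0|+|\nabla w_0|$. Then $\sum g^{1/2}H<\infty$ by (A5), and
$|w_\theta|\le H+C|\theta|^2(1+M)$ by (\ref{E:bd}). Let $Z_n=\sqrt n(r_n-g)$,
so that $E|Z_n|\le(EZ_n^2)^{1/2}\le g^{1/2}$. For every $N\ge0$,
\begin{equation}\label{E:key}
\sum_{x\ge N}|r_n-g|\,D_{n,\theta}\,|w_\theta|
\le L_n\big(n^{-1/2}T_{n,N}+|\theta|^2W_n\big),
\end{equation}
where $T_{n,N}=\sum_{x\ge N}|Z_n|H$ and $W_n=C\sum(r_n+g)(1+M)$. Neither depends
on $\theta$, and
\[
ET_{n,N}\le\sum_{x\ge N}g^{1/2}H,\qquad EW_n\le C.
\]
Taking $N=0$ and using (\ref{E:id}) and (\ref{E:pop}), we obtain
\begin{equation}\label{E:unif}
|\Psi_n(\theta)+J_g\theta|\le O_p(1)\,\big(n^{-1/2}+|\theta|^2\big),
\qquad\text{uniformly on }U.
\end{equation}

\paragraph{Part (a).}
When $L_n<\infty$, the last series in (\ref{E:id}) has the summable majorant
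$CL_n(r_n+g)(1+M)$. So $\Psi_n$ is continuous and, as before,
$\nabla Q(r_n,f_\theta)=-(1+\alpha)\Psi_n(\theta)$. On the sphere
$|\theta|=n^{-1/4}$, (\ref{E:unif}) gives
$\theta^T\Psi_n(\theta)=-\theta^TJ_g\theta+O_p(n^{-3/4})$. By (A4), this is
negative on the whole sphere with probability tending to one. On that event
$Q(r_n,f_\theta)$ increases outwards across the sphere. Its minimum over the
enclosed ball is therefore attained at an interior point, which is a root.

\paragraph{Part (b).}
For consistent roots, (\ref{E:unif}) gives
$|J_g\theta_n|\le O_p(n^{-1/2})+o_p(|\theta_n|)$, whence
$\theta_n=O_p(n^{-1/2})$. By (\ref{E:id}) and (\ref{E:pop}),
\[
\sqrt n\,J_g\theta_n=\sum Z_n\zeta
+\sum Z_n\big(D_{n,\theta_n}w_{\theta_n}-\zeta\big)+o_p(1).
\]
Each term of the second sum is $o_p(1)$, because at a fixed cell both residuals
tend in probability to $g/f_0-1>-1$. By (\ref{E:key}) and $|\zeta|\le CH$, the
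terms with $x\ge N$ contribute at most $(L_n+C)T_{n,N}+o_p(1)$. Letting
$n\to\infty$ and then $N\to\infty$, we see from Markov's inequality that the
second sum is $o_p(1)$.

The first sum is $n^{-1/2}\sum_{i=1}^n\{\zeta(X_i)-E\zeta(X_1)\}$, and
$\sum g|\zeta|^2\le(\sum g^{1/2}|\zeta|)^2<\infty$. By the central limit theorem
it tends in distribution to $N_p(0,V_g)$. \qed

\medskip
Setting $\delta_g=0$ recovers the corollary of Ghosh and Basu at the model.

\begin{corollary}
If, in Theorem \ref{T:main}, $g=f_\theta$, then
$J_g=\sum f_\theta^{1+\alpha}u_\theta u_\theta^T$ and
$V_g=\mathrm{Var}_g\{f_\theta^\alpha(X_1)u_\theta(X_1)\}$. In particular, the
limit law does not involve $\gamma$ or $\tau$.
\end{corollary}

\section{The Literal Reading of Assumption (A7)}\label{S:A7}

This section is not needed for case (i).

\subsection{Cases in Which It Suffices}

Write $k(t)=K(t-1)$, so that $k'(t)=t^{A-1}m_\tau(t,1)^{B-A}$. Up to factors
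bounded away from zero and infinity, $k'(t)$ equals $t^{a-1}$ on $(0,1]$ and
$t^{b-1}$ on $[1,\infty)$, with $a$ and $b$ as in Table \ref{Tab}. Thus $K(-1)$
is finite exactly when $a>0$, and case (ii) means $a>0$ and $b\le1$. It includes
all $\gamma\ge0$ with $0<\tau<1$, and hence the tuning parameters that Ghosh and
Basu recommend.

\begin{table}[h]
\centering
\caption{Exponents governing $k'$ at zero and at infinity}\label{Tab}
\begin{tabular}{l|cc}\hline
Tuning parameters & $a$ & $b$\\\hline
$0<\tau<1$, $\gamma>-1$ & $1+\gamma$ & $\alpha-\gamma$\\
$0<\tau<1$, $\gamma<-1$ & $\alpha-\gamma$ & $1+\gamma$\\
$\tau\in\{0,1\}$ or $\gamma=-1$ & $\bar\tau A+\tau B$ & $\bar\tau A+\tau B$\\\hline
\end{tabular}
\end{table}

\begin{lemma}\label{L:slope}
Under (A7), $L_n=O_p(1)$ in cases (ii) and (iii).
\end{lemma}

\begin{proof}
Put $t=g/f_\theta$, $t_n=r_n/f_\theta$ and $a_*=\min(a,1)>0$. By (A7),
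$t^{a_*-1}$ is bounded. If $b\le1$, then $k'(y)\le C(1+y^{a_*-1})$ for all
$y>0$. Since $(1-v)t+vt_n\ge(1-v)t$,
\[
D_{n,\theta}\le C\int_0^1\big[1+\{(1-v)t\}^{a_*-1}\big]dv
=C\big(1+t^{a_*-1}/a_*\big),
\]
which is bounded.

If $b>1$, the same calculation applies whenever $t,t_n\le R$, with $C$ depending
on $R$. In this case (A7) bounds $t$, so it suffices to show that
$\sup_xr_n/g=O_p(1)$ for light-tailed $g$. For $\lambda\ge2$ and
$y_x=\lambda ng(x)$, the union bound and Chebyshev's inequality give
\[
P\{r_n(x)>\lambda g(x)\}\le\min\Big\{ng(x),\frac{4}{\lambda^2ng(x)}\Big\}
\le\frac4\lambda\min\{y_x,y_x^{-1}\}.
\]
Each interval $[2^j,2^{j+1})$, $j\in\mathbb Z$, contains boundedly many $y_x$.
So these probabilities sum to at most $C/\lambda$, uniformly in $n$.
\end{proof}

\subsection{An Example in Which It Fails}

\begin{proposition}\label{P:ex}
For Pearson's chi-square, $(\alpha,\gamma,\tau)=(0,1,0)$, there is a correctly
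specified model that satisfies (A1)--(A7) literally, but in which no sequence of
roots of (\ref{E:ee}) is $\sqrt n$-consistent.
\end{proposition}

\begin{proof}
Label the cells $(j,\pm)$, $j\ge1$. For $|\theta|<1/2$, let
$f_\theta(j,\pm)=c_0j^{-5/2}(1\pm\theta)$, where $c_0<1$ is the normalizing
constant, and let $g=f_0$. The score and its first two derivatives are bounded,
$2/3\le g/f_\theta\le2$, $\sum g^{1/2}<\infty$ and $J_g=1$. So (A1)--(A7) hold.
Here $k(t)=(t^2-1)/2$, and (\ref{E:ee}) reads
\[
Y_+=\rho(\theta)Y_-,\qquad\text{where}\quad
\rho(\theta)=\Big(\frac{1+\theta}{1-\theta}\Big)^2,\quad
Y_\pm=\sum_j\frac{r_n(j,\pm)^2}{g(j,\pm)}.
\]

An observation has $j>n^{2/3}$ with probability asymptotic to $4c_0/(3n)$. Hence
the probability that exactly one observation does so tends to some $\kappa>0$.
Let $Y'_\pm$ be the parts of $Y_\pm$ with $j\le n^{2/3}$. Since
$Er_n^2\le g^2+g/n$, we have $E(Y'_++Y'_-)\le3$. Let $E_n$ be the event that
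exactly one observation has $j>n^{2/3}$ and that $Y'_++Y'_-\le6/\kappa$. By
Markov's inequality, $\liminf P(E_n)\ge\kappa/2$.

On $E_n$, the exceptional observation contributes
$y=j^{5/2}/(c_0n^2)\ge n^{-1/3}$ to $Y_+$ or to $Y_-$. Reversing its sign
divides $E_n$ into pairs of equally likely samples. Suppose that the samples
with signs $+$ and $-$ in a pair have roots $\theta_+$ and $\theta_-$. Then
$Y'_\pm>0$ and
\[
\frac{\rho(\theta_+)}{\rho(\theta_-)}
=\Big(1+\frac y{Y'_+}\Big)\Big(1+\frac y{Y'_-}\Big)\ge1+\frac\kappa6n^{-1/3}.
\]
As $\log\rho$ is Lipschitz on $|\theta|<1/2$, it follows that
$|\theta_+-\theta_-|>2\eta n^{-1/3}$ for a constant $\eta>0$. So at least one
sample in each pair has no root with $|\theta|\le\eta n^{-1/3}$. Such samples
have total probability at least $\kappa/4-o(1)$.
\end{proof}

\section{Concluding Remarks}\label{S:end}

We have derived the consistency and asymptotic normality of the MGSDE from the
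identity (\ref{E:id}) and the inequality (\ref{E:key}). The argument of Section
\ref{S:proof} uses (A5) only at $\theta^g$, and does not use (A1) or the
particular formula for $K$. With $\alpha=0$ and $K$ a residual adjustment
function, it therefore applies also to disparities satisfying Lindsay's
boundedness conditions.

Two situations allowed by the literal wording of (A7) lie outside Theorem
\ref{T:main}. In the first, $\chi$ is infinite and $K(-1)=-\infty$. Then
$Q(r_n,f_\theta)$ is infinite for every sample and every $\theta$, so there is
no estimator. In the second, $K$ grows faster than linearly, $g$ is not
light-tailed and (i) fails. Proposition \ref{P:ex} shows that the conclusion is
then false in general. We have not determined for which individual tuning
parameters in this second range it remains true.

\end{document}
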